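# Agnostic Learning with Arbitrarily Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic learning with multiple objectives, a predictor is evaluated by its worst mixture of $p$ Lipschitz losses. Known Rademacher guarantees for this problem either contain a term of order $\sqrt{\log p/m}$, where $m$ is the sample size, or multiply the complexity of the hypothesis set by an unspecified constant. We remove both costs at once. For real-valued predictions and finitely many labels, the single-objective bound, with its optimal leading constant, holds for all Lipschitz losses simultaneously after adding $O(1/\sqrt m)$. The same is true for real labels and convex losses. For general losses on a prediction–label space of dimension $d\ge3$, the optimal additive term has order $\min\{m,\log p\}^{1/2-1/d}/\sqrt m$. For $d=2$, the price of $p$ objectives lies between $\sqrt{\log\log p}$ and $\log\log p$. These results follow from a version of Talagrand's contraction lemma that is uniform over the contraction and still has constant one.

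## 1 Motivation

A learner who cares about several losses $\ell_1,\dots,\ell_p$ rarely knows how to weight them. Cortes et al. [2020] address this with Agnostic Learning with Multiple Objectives (ALMO), which minimizes the largest expected loss $\mathcal L_\Lambda(h)$ over a set $\Lambda$ of mixture weights. Their main guarantee (Theorem 3) says that, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$
\mathcal L_\Lambda(h)\le\widehat{\mathcal L}_\Lambda(h)+2\beta\widehat{\mathfrak R}_S(\mathcal H)+M\epsilon+\beta D\sqrt{\frac{\log(|\Lambda_\epsilon|/\delta)}{2m}}. \tag{1}
$$

Here $\beta$ bounds the Lipschitz constants of the mixtures, $M$ bounds the losses, $D$ bounds the spread of the prediction–label pairs, and $\Lambda_\epsilon$ is an $\epsilon$-cover of $\Lambda$. The term $2\beta\widehat{\mathfrak R}_S(\mathcal H)$ is already needed for one objective. How much must be added to it when there are many?

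For the full simplex, (1) adds a term of order at least $\sqrt{p/m}$. Súkeník and Lampert [2022] take a union bound over the base losses instead, and reduce the last two terms to $O(\beta D\sqrt{\log(p/\delta)/m})$. This is still unsatisfactory when the objectives form a rich family, such as all Lipschitz margin losses. For that family, a union bound over a sup-norm net leaves a remainder of order $m^{-1/3}$.

Another line of work bounds the complexity of $\mathcal H$ composed with a whole class of Lipschitz functions [Maurer, 2014, Golowich et al., 2018, Boedihardjo, 2024, Bartl and Mendelson, 2026]. The closest result to ours is due to Chu and Raginsky [2023]. For real-valued hypotheses with values in an interval of length $D$, their Proposition 2 gives

$$
\widehat{\mathfrak R}_S(\mathrm{Lip}_1\circ\mathcal H)\le C\,\widehat{\mathfrak R}_S(\mathcal H)+CD/\sqrt m. \tag{2}
$$

The number of losses has disappeared, but the leading term now carries an unspecified constant, inherited from the majorizing measure theorem and the theorem of Bednorz and Latała [2014]. When $\widehat{\mathfrak R}_S(\mathcal H)$ is the dominant term, the resulting guarantee is weaker than (1).

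We prove that the first constant in (2) can be taken to be exactly one. This yields ALMO guarantees with the leading term of (1) and a remainder that, in the standard classification and regression settings, depends on neither $p$ nor $\Lambda$. If an unspecified leading constant is allowed, remainders of the same orders can be derived from Theorem 2 of Chu and Raginsky [2023]. Our contribution is to obtain them with no multiplicative loss, and to prove lower bounds for the agnostic loss itself. The upper and lower bounds match in every dimension except two.

Section 2 sets up the problem and states the contraction inequality. Section 3 gives the upper and lower bounds, and Section 4 applies them to the output of a learning algorithm. The longer proofs are in Appendix A.

## 2 Learning Scenario

The learner observes an i.i.d. sample $S=((x_1,y_1),\dots,(x_m,y_m))$ from a distribution on $\mathcal X\times\mathcal Y$, where $(\mathcal Y,\mathsf d)$ is a metric space. Hypotheses are maps $h\colon\mathcal X\to\mathbb R^n$, and the base losses are maps $\ell_k\colon\mathbb R^n\times\mathcal Y\to\mathbb R$. Let $\mathcal L_k(h)$ and $\widehat{\mathcal L}_k(h)$ be the expectation and the sample mean of $\ell_k(h(x),y)$. For $\lambda\in\mathbb R_+^p$ and a subset $\Lambda$ of the simplex $\Delta_p$, put

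$$
\mathcal L_\lambda(h)=\sum_{k=1}^p\lambda_k\mathcal L_k(h),\qquad \mathcal L_\Lambda(h)=\sup_{\lambda\in\Lambda}\mathcal L_\lambda(h),
$$

and define $\widehat{\mathcal L}_\lambda$ and $\widehat{\mathcal L}_\Lambda$ in the same way. Suprema are assumed to be measurable.

We give $\mathbb R^n\times\mathcal Y$ the metric $\sqrt{\|t-t'\|^2+\mathsf d(y,y')^2}$, where $\|\cdot\|$ is the Euclidean norm, and assume throughout:

- **(A1)** Each $\ell_k$ is $M_k$-Lipschitz, with $M_k>0$.
- **(A2)** For each $h\in\mathcal H$, the set $h(\mathcal X)\times\mathcal Y$ has diameter at most $D$, with $D>0$.

For $n=1$, these are the assumptions of Cortes et al. [2020], read with the Euclidean norm and without the bound $M$. Different hypotheses need not share a bounded range. A loss defined only on a subset extends to the whole space with the same Lipschitz constant, by McShane's theorem.

Some of our bounds improve under a further condition:

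- **(BV)** We have $n=1$ and, for all $k$ and $y$, the derivative of $t\mapsto\ell_k(t,y)$ agrees almost everywhere with a function of total variation at most $VM_k$.

Every Lipschitz loss that is convex in the prediction satisfies (BV) with $V=2$, as do the ramp and sigmoid losses. A loss that is convex on a fixed interval and extended by constants outside it, such as the squared loss with clipped predictions, satisfies it with $V=4$.

With $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_m$ independent and uniform on $\{-1,1\}^n$, define

$$
\widehat{\mathfrak R}_S(\mathcal H)=\frac1m\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\langle\boldsymbol\sigma_i,h(x_i)\rangle .
$$

Scalar signs are written $\sigma_i$. Set $\kappa=1$ if $n=1$ and $\kappa=\sqrt2$ otherwise. Khintchine's inequality with the constant of Szarek [1976] states that

$$
\|t\|\le\kappa\,\mathbb E|\langle\boldsymbol\sigma_1,t\rangle|\qquad\text{for all }t\in\mathbb R^n. \tag{3}
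$$

For a single loss, $\kappa$ is the constant in the contraction inequalities of Ledoux and Talagrand [1991] and Maurer [2016].

### 2.1 Relationship with the Contraction Lemma

The contraction lemma compares two Rademacher processes when each coordinate increment of the first is dominated by that of the second. Once the loss is allowed to vary, domination holds only up to a defect. Our first result shows that such defects have a purely additive cost.

**Proposition 1.** *Let $I$ be a finite set, and let $g_i\colon I\to\mathbb R$ and $t_i\colon I\to\mathbb R^n$ for $i\in[m]$. Let $\mathcal P_0=\{I\},\mathcal P_1,\dots,\mathcal P_J$ be successively finer partitions of $I$. Suppose that each cell of $\mathcal P_{j-1}$ contains at most $e^{b_j}$ cells of $\mathcal P_j$, where $0<b_1\le\dots\le b_J$. Let $\eta_0\ge\dots\ge\eta_{J-1}>0$ and $\eta_J\ge0$. Assume that, whenever $\alpha$ and $\alpha'$ lie in one cell of $\mathcal P_j$,*

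$$
|g_i(\alpha)-g_i(\alpha')|^2\le\|t_i(\alpha)-t_i(\alpha')\|^2+\eta_j^2\qquad\text{for all }i. \tag{4}
$$

*Then*

$$
\mathbb E\max_{\alpha}\sum_i\sigma_ig_i(\alpha)\le\kappa\,\mathbb E\max_\alpha\sum_i\langle\boldsymbol\sigma_i,t_i(\alpha)\rangle+\sum_{j=1}^J\eta_{j-1}\sqrt{mb_j}+\frac{m\eta_J}2 .
$$

The proof, in Appendix A.1, replaces one coordinate at a time, as in Ledoux and Talagrand [1991] and Maurer [2016]. It does so inside a nested soft maximum. Chatterjee [2005] used a single soft maximum to obtain an additive error in the Gaussian Sudakov–Fernique inequality, and nesting at increasing inverse temperatures is familiar from spin glasses [Guerra, 2003]. The new step is an exact inequality for random signs that survives the nesting.

Condition (4) tells us how to measure the distance between losses. Let $R=\sqrt n+1$, let $W\subset\mathbb R^n$ be the closed ball of radius $R$ about the origin, and let $\Phi$ be the set of $1$-Lipschitz functions $W\to[-2R,2R]$. For $\phi,\psi\in\Phi$, let $\rho(\phi,\psi)$ be the least $\eta\ge0$ such that

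$$
|\phi(t)-\psi(s)|^2\le\|t-s\|^2+\eta^2\qquad\text{for all }t,s\in W.
$$

This is the largest Lorentzian time separation between the two graphs. Such distances were introduced by Bahn and Ehrlich [1999] and studied by Lange and Peteranderl [2026]. The distance $\rho$ dominates the sup-norm distance and can be as large as its square root. Nevertheless, $\Phi$ has the same entropy exponent for both.

**Lemma 2.** *The function $\rho$ is a metric on $\Phi$, and the following hold for every integer $j\ge0$.*

1. *$\Phi$ can be partitioned into at most $\exp(C_n2^{jn})$ sets of $\rho$-diameter at most $2^{-j}$.*
2. *If $n=1$, the functions in $\Phi$ whose derivative has a version of total variation at most $V$ can be partitioned into at most $\exp(C_V2^{3j/4})$ such sets.*

The proof is in Appendix A.2. Together, these two results give the sharp form of (2).

**Corollary 3.** *Let $\mathcal H$ consist of functions with values in $[-D,D]$, and let $\mathrm{Lip}_1$ be the set of $1$-Lipschitz functions on $\mathbb R$ that vanish at $0$. For a universal constant $C$ and every sample $S$,*

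$$
\widehat{\mathfrak R}_S(\mathcal H)\le\widehat{\mathfrak R}_S(\mathrm{Lip}_1\circ\mathcal H)\le\widehat{\mathfrak R}_S(\mathcal H)+\frac{CD}{\sqrt m}.
$$

*Proof.* The first inequality holds because $\mathrm{Lip}_1$ contains the identity. For the second, rescale so that $D=1$. There are finitely many sign vectors, so it suffices to consider a finite set of pairs $\alpha=(\phi,h)$. Put $g_i(\alpha)=\phi(h(x_i))$ and $t_i(\alpha)=h(x_i)$. Let $\mathcal P_j$ record the cells containing $\phi|_W$ in the partitions of Lemma 2 at levels $1,\dots,j$. Proposition 1 applies with $\eta_j=8\cdot2^{-j}$ and $b_j=C_12^j$. The series $\sum_j\eta_{j-1}\sqrt{b_j}$ converges, and we let $J\to\infty$. □

The remainder has the right order, as the single hypothesis $h\equiv D$ shows.

## 3 Learning Guarantees

We begin with a bound for individual mixtures. Let $\mathcal N(\mathcal Y,r)$ be the least number of closed balls of radius $r$, centered in $\mathcal Y$, that cover $\mathcal Y$. Take $\gamma=n$ in general, or $\gamma=3/4$ under (BV), and define

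$$
N=\min\{m,\log(ep)\},\qquad \Gamma=\int_0^1\sqrt{\min\{N,\ \mathcal N(\mathcal Y,uD)\,u^{-\gamma}\}}\;du .
$$

**Theorem 4.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ and all $\lambda\in\mathbb R_+^p$ satisfy*

$$
\mathcal L_\lambda(h)\le\widehat{\mathcal L}_\lambda(h)+\Big(\sum_{k=1}^p\lambda_kM_k\Big)\left[2\kappa\,\widehat{\mathfrak R}_S(\mathcal H)+\frac{CD\,\Gamma}{\sqrt m}+3D\sqrt{\frac{\log(2/\delta)}{2m}}\right].
$$

*The constant $C$ depends only on $n$, or only on $V$ when (BV) is used.*

The proof is in Appendix A.3. The factor $3$ is the usual cost of using the empirical complexity. With $\mathbb E\widehat{\mathfrak R}_S(\mathcal H)$ in its place, which is the quantity that the symmetrization step behind (1) produces, the last term in the bracket becomes $D\sqrt{\log(1/\delta)/(2m)}$.

Since $\Gamma\le\sqrt{\log(ep)}$ on every label space, Theorem 4 contains the bound of Súkeník and Lampert quoted in Section 1, up to the constant in the remainder. In the same sense it contains (1): use the mixtures in $\Lambda_\epsilon$ as base losses. On finite-dimensional label spaces it gives much more.

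**Theorem 5.** *Suppose that $\sum_k\lambda_kM_k\le\beta$ for all $\lambda\in\Lambda$. Suppose also that $\mathcal N(\mathcal Y,uD)\le Bu^{-q}$ for all $u\in(0,1]$, where $q\ge0$ is an integer, and put $d=n+q$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\mathcal L_\Lambda(h)\le\widehat{\mathcal L}_\Lambda(h)+2\kappa\beta\,\widehat{\mathfrak R}_S(\mathcal H)+\beta D\left[\frac{C\sqrt B\,\Gamma_\star}{\sqrt m}+3\sqrt{\frac{\log(2/\delta)}{2m}}\right], \tag{5}
$$

*where $C$ depends only on $n$, or only on $V$ when (BV) is used, and*

$$
\Gamma_\star=\begin{cases}1&\text{if }d=1,\text{ or if }q\le1\text{ and (BV) holds},\\ \log(eN)&\text{in the other cases with }d=2,\\ N^{1/2-1/d}&\text{if }d\ge3.\end{cases}
$$

*Proof.* With $s=q+\gamma$, we have $\Gamma\le\sqrt B\int_0^1\min\{\sqrt N,u^{-s/2}\}\,du$. The integral is at most $8$ if $s\le7/4$. Splitting it at $u=N^{-1/s}$ bounds it by $1+\frac12\log N$ if $s=2$, and by $3N^{1/2-1/s}$ if $s\ge3$. Now take the supremum over $\lambda\in\Lambda$ in Theorem 4. □

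A finite label set has $q=0$ and $B=|\mathcal Y|$, and a subset of $\mathbb R^q$ has $B=3^q$. Thus, for binary classification with arbitrary Lipschitz losses, and for scalar regression with arbitrary convex Lipschitz losses, (5) gives

$$
\mathcal L_\Lambda(h)\le\widehat{\mathcal L}_\Lambda(h)+2\beta\,\widehat{\mathfrak R}_S(\mathcal H)+C\beta D\sqrt{\frac{\log(2/\delta)}{m}} \tag{6}
$$

with a universal constant $C$, whatever the number of objectives.

Both terms of (6) are needed even for one objective. The order $1/\sqrt m$ is forced by the central limit theorem for a single hypothesis. For the coefficient $2$, let $x$ be uniform on $[0,1]$, let $\ell(t,y)=|t|$, and let $\mathcal H$ consist of the indicators of cofinite sets. Every hypothesis has expected loss $1$, some hypothesis has empirical loss $0$, and $\widehat{\mathfrak R}_S(\mathcal H)=1/2$ almost surely.

For general losses with $d\ge2$, a dependence on $p$ is unavoidable, even if the coefficient of the Rademacher term is increased. Put $\underline\Gamma_2(N)=\sqrt{\log N}$, and $\underline\Gamma_d(N)=N^{1/2-1/d}$ for $d\ge3$.

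**Theorem 6.** *For every $A\ge1$ there are $c,N_0>0$ with the following property. Let $n\ge1$ and $q\ge0$ satisfy $d=n+q\ge2$, and let $m,p$ satisfy $N\ge N_0$. There exist a distribution with labels in $\mathbb R^q$, a finite class $\mathcal H$ satisfying (A2) with $D=8$, and $p$ losses that are $1$-Lipschitz with values in $[0,2]$, such that the following holds for $\Lambda=\Delta_p$. With probability greater than $1/2$, some $h\in\mathcal H$ has*

$$
\mathcal L_\Lambda(h)\ge\widehat{\mathcal L}_\Lambda(h)+A\,\widehat{\mathfrak R}_S(\mathcal H)+\frac{c\,\underline\Gamma_d(N)}{\sqrt m}.
$$

The proof is in Appendix A.4. It is not enough to show that one objective is underestimated, because the empirical maximum may be attained at another. We therefore attach a codeword to each hypothesis, which fixes its worst objective while adding little to the complexity of the class.

## 4 Algorithm

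These guarantees require no change to the training procedure. They apply to any approximate minimizer of the empirical agnostic loss.

**Corollary 7.** *In the setting of Theorem 5, let $r$ denote the last term of (5), and fix $h^*\in\mathcal H$. With probability at least $1-2\delta$, every $\widehat h\in\mathcal H$ with $\widehat{\mathcal L}_\Lambda(\widehat h)\le\inf_{h\in\mathcal H}\widehat{\mathcal L}_\Lambda(h)+\epsilon_{\rm opt}$ satisfies*

$$
\mathcal L_\Lambda(\widehat h)\le\mathcal L_\Lambda(h^*)+\epsilon_{\rm opt}+2\kappa\beta\,\widehat{\mathfrak R}_S(\mathcal H)+2r .
$$

*Proof.* Apply Theorem 4 to the losses $-\ell_k$ and the class $\{h^*\}$, whose Rademacher complexity is zero. With probability at least $1-\delta$, this gives $\widehat{\mathcal L}_\Lambda(h^*)\le\mathcal L_\Lambda(h^*)+r$. Combine this with (5) for $\widehat h$. □

For convex problems, $\epsilon_{\rm opt}$ is the quantity controlled in expectation by the convergence analysis of Cortes et al. [2020, Theorem 4].

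## 5 Conclusion

Talagrand's contraction lemma holds uniformly over all contractions of the line, with constant one and an additive error of order $1/\sqrt m$. As a result, in binary classification and in convex scalar regression, protecting against arbitrarily many objectives costs no more than a constant number of nats in the confidence term. In dimension three and above, we have determined the order of the additional cost. One case remains open: for unrestricted Lipschitz losses in dimension two, our upper bound is $\log N$ and our lower bound is $\sqrt{\log N}$. We have not tried to optimize the constants in the remainders.

## References

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

H. Bahn and P. Ehrlich. A Brunn–Minkowski type theorem on the Minkowski spacetime. *Canadian Journal of Mathematics*, 51, 1999.

D. Bartl and S. Mendelson. On the structure of marginals in high dimensions. arXiv:2603.17291, 2026.

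W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 180, 2014.

M. T. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

Y. Chu and M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.

C. Cortes, J. Gonzalvo, M. Mohri, and D. Storcheus. Agnostic learning with multiple objectives. In *NeurIPS*, 2020.

G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17, 1970.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics*, 233, 2003.

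C. Lange and J. W. Peteranderl. Hausdorff-type metric geometry of the space of Cauchy hypersurfaces. arXiv:2604.11783, 2026.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Maurer. A chain rule for the expected suprema of Gaussian processes. In *ALT*, 2014.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

P. Súkeník and C. H. Lampert. Generalization in multi-objective machine learning. arXiv:2208.13499, 2022.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

## A Proof of Theorems

### A.1 Proof of Proposition 1

For $\theta>0$, let $F_\theta(s)=\theta^{-1}\log\cosh(\theta s)$. This function is even and convex, increases on $\mathbb R_+$, and satisfies $0\le F_\theta(s)\le\min\{\theta s^2/2,|s|\}$. We need two elementary facts.

**Fact 1.** *For $r\ge0$, the function*

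$$
G_r(P,Q)=\sqrt{PQ}\,\cosh\sqrt{\tfrac14\log^2(P/Q)+r^2}
$$

*is superadditive on $(0,\infty)^2$.*

Since $G_r$ is homogeneous of degree one, it suffices to show that $G_r(\cdot,1)$ is concave. Write $G_r(P,1)=\sqrt P\,\xi(\frac12\log P)$, where $\xi(s)=\cosh\sqrt{s^2+r^2}$. The second derivative in $P$ is $\frac14P^{-3/2}(\xi''-\xi)$. If $r=0$, this vanishes. Otherwise, with $z=\sqrt{s^2+r^2}$,

$$
\xi''(s)=\frac{s^2}{z^2}\cosh z+\frac{r^2}{z^2}\,\frac{\sinh z}{z}\le\cosh z=\xi(s).
$$

**Fact 2.** *Let $0<\theta\le\theta'$ and $\Delta\ge0$, and let $Y$ be a bounded random variable. If $F_{\theta'}(s)\le\mathbb EF_{\theta'}(Y)+\Delta$, then $F_\theta(s)\le\mathbb EF_\theta(Y)+\Delta$.*

Define $\chi$ on $\mathbb R_+$ by $F_\theta=\chi\circ F_{\theta'}$. For $z>0$, we have $\chi'(F_{\theta'}(z))=\tanh(\theta z)/\tanh(\theta'z)\in(0,1]$. The logarithmic derivative of this ratio is

$$
\frac{2\theta}{\sinh(2\theta z)}-\frac{2\theta'}{\sinh(2\theta'z)}\ge0 .
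$$

Hence $\chi$ is increasing, $1$-Lipschitz and convex. These properties give $F_\theta(s)\le\chi(\mathbb EF_{\theta'}(Y))+\Delta\le\mathbb EF_\theta(Y)+\Delta$.

**The nested soft maximum.** Let $\mathcal P_{J+1}$ be the partition into singletons. Put $\theta_j=2\sqrt{b_j/m}/\eta_{j-1}$ for $j\le J$, and take any $\theta_{J+1}\ge\theta_J$. The sequence $(\theta_j)$ is nondecreasing. Extend each function $f\colon I\to\mathbb R$ to cells by $f[\{\alpha\}]=f(\alpha)$ and

$$
e^{\theta_jf[A]}=\sum_{a\in\mathcal P_j,\ a\subseteq A}e^{\theta_jf[a]}\qquad(A\in\mathcal P_{j-1}). \tag{7}
$$

Then

$$
\max f\le f[I]\le\max f+\sum_{j=1}^J\frac{b_j}{\theta_j}+\frac{\log|I|}{\theta_{J+1}}. \tag{8}
$$

**One coordinate.** Fix $i$ and an arbitrary $w\colon I\to\mathbb R$. Write $g=g_i$ and $T=\kappa\langle\boldsymbol\sigma_i,t_i\rangle$. For each cell $A$, define numbers $u_A,g_A$ and random variables $v_A,T_A$ by

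$$
u_A\pm g_A=(w\pm g)[A],\qquad v_A\pm T_A=(w\pm T)[A].
$$

Let $\varepsilon_{J+1}=0$ and $\varepsilon_{j-1}=\varepsilon_j+F_{\theta_j}(\eta_{j-1})$. We prove two statements by downward induction on $j$.

**(a)** Every $A\in\mathcal P_j$ satisfies $2u_A\le2\mathbb Ev_A+\varepsilon_j$.

**(b)** If $A,A'\in\mathcal P_j$, possibly equal, lie in one cell of $\mathcal P_l$ for some $l<j$, then

$$
u_A+u_{A'}+F_{\theta_j}(g_A-g_{A'})\le\mathbb E\Big[v_A+v_{A'}+F_{\theta_j}\Big(\sqrt{(T_A-T_{A'})^2+\eta_l^2}\Big)\Big]+\varepsilon_j .
$$

At level $J+1$ we have $u_A=v_A$, so (a) holds. By (3) and (4),

$$
|g_A-g_{A'}|\le\sqrt{(\mathbb E|T_A-T_{A'}|)^2+\eta_l^2}.
$$

Statement (b) follows from Jensen's inequality for the convex function $s\mapsto F_{\theta_{J+1}}(\sqrt{s^2+\eta_l^2})$.

Now assume (b) at level $j\ge1$, and write $\theta=\theta_j$. Let $A,A'\in\mathcal P_{j-1}$ lie in one cell of $\mathcal P_l$, where $l\le j-1$. For any two cells $a,a'$, put

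$$
X_{aa'}=u_a+u_{a'}+F_\theta(g_a-g_{a'}),\qquad Y_{aa'}=v_a+v_{a'}+F_\theta\Big(\sqrt{(T_a-T_{a'})^2+\eta_l^2}\Big).
$$

The sums below run over the cells $a\subseteq A$ and $a'\subseteq A'$ of $\mathcal P_j$. We have

$$
2e^{\theta X_{aa'}}=e^{\theta(u_a+g_a)}e^{\theta(u_{a'}-g_{a'})}+e^{\theta(u_a-g_a)}e^{\theta(u_{a'}+g_{a'})},
$$

so (7) gives $\sum e^{\theta X_{aa'}}=e^{\theta X_{AA'}}$. Similarly,

$$
e^{\theta Y_{aa'}}=G_{\theta\eta_l}\Big(e^{\theta(v_a+T_a)}e^{\theta(v_{a'}-T_{a'})},\ e^{\theta(v_a-T_a)}e^{\theta(v_{a'}+T_{a'})}\Big),
$$

so Fact 1 and (7) give $\sum e^{\theta Y_{aa'}}\le e^{\theta Y_{AA'}}$. By the induction hypothesis and the convexity of log-sum-exp,

$$
X_{AA'}\le\frac1\theta\log\sum e^{\theta\mathbb EY_{aa'}}+\varepsilon_j\le\mathbb E\,\frac1\theta\log\sum e^{\theta Y_{aa'}}+\varepsilon_j\le\mathbb EY_{AA'}+\varepsilon_j. \tag{9}
$$

Taking $A=A'$ and $l=j-1$ in (9) proves (a) at level $j-1$. For $l<j-1$, set

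$$
\Delta=\mathbb E[v_A+v_{A'}]+\varepsilon_{j-1}-u_A-u_{A'},
$$

which is nonnegative by (a). Since $\varepsilon_j\le\varepsilon_{j-1}$, inequality (9) implies

$$
F_{\theta_j}(g_A-g_{A'})\le\mathbb EF_{\theta_j}\Big(\sqrt{(T_A-T_{A'})^2+\eta_l^2}\Big)+\Delta .
$$

Fact 2 lets us replace $\theta_j$ by $\theta_{j-1}$. This is (b) at level $j-1$, and the induction is complete.

**All coordinates.** Since $T$ and $-T$ have the same law, (a) at level $0$ reads

$$
\mathbb E\,(w+\sigma_ig_i)[I]\le\mathbb E\,(w+\kappa\langle\boldsymbol\sigma_i,t_i\rangle)[I]+\varepsilon_0/2 .
$$

Apply this for $i=1,\dots,m$ in turn, conditioning on the other coordinates and taking $w$ to be their sum. Then use (8) and the bound $\varepsilon_0\le\sum_{j\le J}\theta_j\eta_{j-1}^2/2+\eta_J$, and let $\theta_{J+1}\to\infty$. The total additive error is at most

$$
\sum_{j=1}^J\Big(\frac{b_j}{\theta_j}+\frac{m\theta_j\eta_{j-1}^2}4\Big)+\frac{m\eta_J}2=\sum_{j=1}^J\eta_{j-1}\sqrt{mb_j}+\frac{m\eta_J}2. \qquad\square
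$$

### A.2 Proof of Lemma 2

**The metric.** The function $\rho$ is symmetric, vanishes on the diagonal, and satisfies $\|\phi-\psi\|_\infty\le\rho(\phi,\psi)\le4R$. Suppose that $\rho(\phi,\chi)\le a$ and $\rho(\chi,\psi)\le b$, with $a,b>0$. Given $t,s\in W$, let $o$ divide the segment from $t$ to $s$ in the ratio $a:b$. Then

$$
|\phi(t)-\psi(s)|\le\sqrt{\|t-o\|^2+a^2}+\sqrt{\|o-s\|^2+b^2}=\sqrt{\|t-s\|^2+(a+b)^2},
$$

which is the triangle inequality.

**Part 1.** We show that any $\mathcal F\subseteq\Phi$ of diameter at most $\eta$ splits into at most $\exp(C_n\eta^{-n})$ sets of diameter at most $\eta/2$. Starting from $\eta=4R$ and summing a geometric series then proves the claim. The argument adapts the packing of Macbeath regions in convex geometry [Ewald et al., 1970].

Extend every function to $\mathbb R^n$ by composing it with the projection onto $W$. The projection is $1$-Lipschitz, so the inequality defining $\rho$ now holds for all $t,s\in\mathbb R^n$.

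Let $\mathcal C=\{(t,r)\in\mathbb R^n\times\mathbb R:r\ge\|t\|\}$, and write $z\preceq z'$ when $z'-z\in\mathcal C$. For $v=(t,r)\in\mathcal C$, put $|v|=\sqrt{r^2-\|t\|^2}$. By Cauchy–Schwarz, $0\preceq v\preceq v'$ implies $|v|\le|v'|$. If $|v|>0$, a Lorentz transformation maps $v$ to $(0,|v|)$ and preserves volume, $\mathcal C$ and $|\cdot|$. Hence the diamond

$$
\Diamond(c,v)=\{z:c-v\preceq z\preceq c+v\}
$$

has volume $\frac{2\omega_n}{n+1}|v|^{n+1}$, where $\omega_n$ is the volume of the unit ball of $\mathbb R^n$.

Let $U$ be the set of points $(t,r)$ with $\psi(t)\le r\le\phi(t)$ for some $\phi,\psi\in\mathcal F$. The Lipschitz property and the diameter bound give, respectively:

- (i) If $z\preceq z''\preceq z'$ and $z,z'\in U$, then $z''\in U$.
- (ii) If $z\preceq z'$ and $z,z'\in U$, then $|z'-z|\le\eta$.

Call a pair $(c,v)$ *admissible* if $c\in W\times\mathbb R$, $v\in\mathcal C$, $|v|=\eta/4$ and $c\pm v\in U$. Its *core* is $\Diamond(c,v/20)$, which lies in $U$ by (i). The last coordinate of $v$ is at most $2R$, so the projection of the core to $\mathbb R^n$ lies within distance $R/10$ of $W$.

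All cores therefore lie over $2W$ and between the graphs of $\inf\mathcal F$ and $\sup\mathcal F$. This region has volume at most $\omega_n(2R)^n\eta$, while each core has volume $\frac{2\omega_n}{n+1}(\eta/80)^{n+1}$. Thus a maximal family of admissible pairs with disjoint cores has at most $C_n\eta^{-n}$ members. Let $Z$ be the set of their centers.

We claim that, for every admissible $(c,v)$, some $c'\in Z$ satisfies

$$
c-\tfrac{17}{20}v\preceq c'\preceq c+\tfrac{17}{20}v. \tag{10}
$$

By maximality, the core of $(c,v)$ meets the core of a chosen pair $(c',v')$. Hence

$$
-\tfrac1{20}(v+v')\preceq c'-c\preceq\tfrac1{20}(v+v'). \tag{11}
$$

It follows that $(c'+v')-(c-v)\succeq\frac{19}{20}(v+v')$, and (ii) gives $|v+v'|\le\frac{20}{19}\eta$. Choose Lorentz coordinates in which $v=(0,a)$ with $a=\eta/4$, and write $v'=(t',r')$. Then

$$
2a^2+2ar'=|v+v'|^2\le16\left(\tfrac{20}{19}\right)^2a^2<18a^2 .
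$$

So $\|t'\|\le r'<8a$, which implies $v'\preceq16v$. Together with (11), this proves (10).

Now partition $\mathcal F$ according to which points of $Z$ lie on or below the graph. There are at most $2^{|Z|}$ parts. Suppose that $\rho(\phi,\psi)>\eta/2$. After exchanging $\phi$ and $\psi$ if needed, there are $s,t\in W$ such that

$$
z=(s,\psi(s))\preceq z'=(t,\phi(t)),\qquad|z'-z|>\eta/2 .
$$

Let $c$ be the midpoint of $z$ and $z'$, and let $v$ be the positive multiple of $z'-z$ with $|v|=\eta/4$. Then $z\preceq c-v$ and $c+v\preceq z'$, so $(c,v)$ is admissible. The point $c'$ from (10) satisfies $c'\preceq z'$, so it is on or below the graph of $\phi$. Also $c'-z\succeq\frac3{20}v$ lies in the interior of $\mathcal C$, so $c'$ is strictly above the graph of $\psi$. Thus $\phi$ and $\psi$ are in different parts.

**Part 2.** Here $W=[-2,2]$, and we use the classical approximation by splines with free knots. Fix an integer $K\ge2$. Cut $W$ into $2K$ intervals, some possibly degenerate, so that each has length at most $4/K$ and $\phi'$ oscillates by at most $V/K$ on its interior. This is achieved by cutting at equal increments of length and at equal increments of the cumulative variation.

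Let $\bar\phi\in\Phi$ interpolate $\phi$ linearly at these knots. Then $\|\phi-\bar\phi\|_\infty\le\epsilon:=4V/K^2$. If a knot lies between $t$ and $s$, then $|\phi(t)-\bar\phi(s)|\le|t-s|$, because the two functions agree at the knot. Otherwise $|t-s|\le4/K$. Therefore

$$
\rho(\phi,\bar\phi)^2\le\epsilon^2+8\epsilon/K\le C_VK^{-3}.
$$

Group the functions by rounding down both coordinates of the $2K+1$ vertices of $\bar\phi$ to multiples of $K^{-3}$. This gives at most $\exp(CK\log K)$ groups. Let $\phi$ and $\psi$ be in one group. Taking the same convex combination of corresponding consecutive vertices shows that each point on the graph of $\bar\phi$ is within $K^{-3}$, in both coordinates, of a point on the graph of $\bar\psi$. Hence $\|\bar\phi-\bar\psi\|_\infty\le2K^{-3}$, and so $\rho(\bar\phi,\bar\psi)^2\le4K^{-6}+16K^{-3}$.

By the triangle inequality, each group has diameter at most $C_VK^{-3/2}$. Take $K$ of order $2^{2j/3}$, with a large enough constant depending on $V$. Then $K\log K=O_V(2^{3j/4})$. □

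### A.3 Proof of Theorem 4

Divide $\ell_k$ by $M_k$ and rescale, so that $M_k=1$ and $D=1$. By linearity in $\lambda$, it suffices to prove the bound for all base losses simultaneously.

**Recentering.** Fix $(x_0,y_0)\in\mathcal X\times\mathcal Y$, and let $z(h)\in\mathbb Z^n$ be the coordinatewise integer part of $h(x_0)$. By (A2), $h(x)-z(h)\in W$ for every $x$. For $\alpha=(k,h)$, define

$$
\phi_{\alpha,y}(t)=\ell_k(z(h)+t,y)-\ell_k(z(h),y_0),\qquad g_\alpha(x,y)=\phi_{\alpha,y}(h(x)-z(h)).
$$

Then $\phi_{\alpha,y}\in\Phi$, and (A1) gives

$$
\rho(\phi_{\alpha,y},\phi_{\alpha,y'})\le\mathsf d(y,y'). \tag{12}
$$

The function $g_\alpha$ differs from $(x,y)\mapsto\ell_k(h(x),y)$ by a constant. It therefore has the same generalization gap, and its oscillation is at most $1$. Let $\mathcal G$ be the class of all $g_\alpha$. We claim that, for every sample,

$$
\widehat{\mathfrak R}_S(\mathcal G)\le\kappa\,\widehat{\mathfrak R}_S(\mathcal H)+C\Gamma/\sqrt m. \tag{13}
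$$

It suffices to treat a finite set $I$ of indices. We apply Proposition 1 with $g_i(\alpha)=g_\alpha(x_i,y_i)$ and $t_i(\alpha)=h(x_i)$. Condition (4) holds at level $0$ with $\eta_0=4R$.

Define the *color* of $\alpha=(k,h)$ to be $z(h)$ modulo $\lceil6R\rceil$, coordinatewise. The number of colors depends only on $n$. If $\alpha=(k,h)$ and $\alpha'=(k',h')$ have the same color and $z(h)\ne z(h')$, then

$$
\|t_i(\alpha)-t_i(\alpha')\|\ge6R-2R\ge|g_i(\alpha)-g_i(\alpha')| .
$$

Within a color, we therefore need to check (4) only when $z(h)=z(h')$. In that case,

$$
|g_i(\alpha)-g_i(\alpha')|^2\le\|t_i(\alpha)-t_i(\alpha')\|^2+\rho(\phi_{\alpha,y_i},\phi_{\alpha',y_i})^2. \tag{14}
$$

**The partitions.** Put $E_j=\mathcal N(\mathcal Y,2^{-j})2^{j\gamma}$, and let $J$ be the least $j\ge1$ with $E_j>N$.

For $1\le j<J$, fix a smallest $2^{-j}$-net of $\mathcal Y$. Obtain $\mathcal P_j$ by refining $\mathcal P_{j-1}$ according to the color of $\alpha$ and, for each $y$ in the net, the cell containing $\phi_{\alpha,y}$ in the level-$j$ partition of Lemma 2. Under (BV), use part 2 of the lemma. Each cell splits into at most $e^{CE_j}$ parts. By (12), (14) and the triangle inequality, (4) holds with $\eta_j=3\cdot2^{-j}$.

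The last level depends on which term defines $N$.

- If $N=\log(ep)$, refine $\mathcal P_{J-1}$ by the color and by $k$. Each cell splits into at most $e^{CN}$ parts, and (14) allows $\eta_J=0$.
- Otherwise $N=m$. Take $\mathcal P_J=\mathcal P_{J-1}$ and $\eta_J=\eta_{J-1}$, so that $m\eta_J=\eta_{J-1}\sqrt{mN}$.

In both cases, Proposition 1 applies with $b_j=C\min\{N,E_j\}$. Its additive error is at most

$$
C'\sqrt m\sum_{j=1}^J2^{-j}\sqrt{\min\{N,E_j\}}\le2C'\sqrt m\,\Gamma,
$$

where we compared the $j$-th term with the integral over $[2^{-j-1},2^{-j}]$. This proves (13).

**Concentration.** Let $\Psi(S)=\sup_{k,h}(\mathcal L_k(h)-\widehat{\mathcal L}_k(h))$. Symmetrization gives $\mathbb E\Psi\le2\mathbb E\widehat{\mathfrak R}_S(\mathcal G)$. Changing one sample point changes each of $\Psi(S)$ and $\widehat{\mathfrak R}_S(\mathcal G)$ by at most $1/m$. Two applications of McDiarmid's inequality show that, with probability at least $1-\delta$,

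$$
\Psi(S)\le2\widehat{\mathfrak R}_S(\mathcal G)+3\sqrt{\frac{\log(2/\delta)}{2m}} .
$$

Inequality (13) completes the proof. For the version with the expected complexity, apply McDiarmid's inequality to $\Psi$ alone and take expectations in (13). □

### A.4 Proof of Theorem 6

The construction uses a parameter $\tau\in(0,1/4]$ and a large integer $K\le m/2$, both chosen at the end.

**Signal points.** We first find distinct points $w_1,\dots,w_K$ in the unit ball of $\mathbb R^d$, and for each $s\in\{-1,1\}^K$ a $1$-Lipschitz function $f_s$ on these points with $|f_s|\le b$, such that

$$
\mathbb E_s\sum_{a=1}^Ks_af_s(w_a)\ge c_0\sqrt K\,\underline\Gamma_d(K). \tag{15}
$$

Here $s$ is uniform, $c_0\in(0,1/2]$ is universal, and $b\le1$ is specified below.

For $d\ge3$, a volume argument gives $K$ points that are $K^{-1/d}$-separated. Take $b=K^{-1/d}/2$ and $f_s(w_a)=bs_a$.

For $d=2$, take $b=1$. Ajtai et al. [1984] proved that an optimal matching between two independent uniform $K$-point samples in a unit square has expected total length of order $\sqrt{K\log K}$. Center the square at the origin. By Kantorovich duality and symmetrization, this expected length is at most $2\mathbb E\sup_f\sum_as_af(w_a)$, where the $w_a$ are uniform and $f$ ranges over the $1$-Lipschitz functions vanishing at the origin. Fix a realization of distinct points that attains at least the mean, and let $f_s$ be a maximizer. This gives (15).

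Subtract from each $f_s$ its average over the points. This changes the left side of (15) by at most $\sqrt K$. Let $\mathcal F$ consist of the centered functions and their negatives. Then $|\mathcal F|\le2^{K+1}$, and each member has absolute value and oscillation at most $2b$. For large $K$,

$$
\mathbb E_s\max_{f\in\mathcal F}\sum_as_af(w_a)\ge\tfrac{c_0}2\sqrt K\,\underline\Gamma_d(K). \tag{16}
$$

**Key points.** Put $\eta=(16K)^{-1/d}$ and $\epsilon=\tau\eta$. Choose $\eta$-separated points $v_1,\dots,v_{16K}$ in the unit ball centered at $4e_1$, and set every $f\in\mathcal F$ to zero on them. By the Gilbert–Varshamov bound, $\{0,1\}^{16K}$ contains at least $e^{2K}\ge|\mathcal F|$ words at pairwise Hamming distance at least $4K$. Assign a different word $\omega_f$ to each $f\in\mathcal F$.

**The learning problem.** Let $\mathcal X$ consist of the signal and key points. The input distribution $\mu$ spreads mass $1/2$ uniformly over each of the two groups. The label of $x$ is the vector of its last $q$ coordinates. The prediction $h_f(x)$ is the vector of its first $n$ coordinates, shifted by $\epsilon\,\omega_f(a)e_1$ when $x=v_a$. The class $\mathcal H=\{h_f:f\in\mathcal F\}$ satisfies (A2) with $D=8$. Massart's finite class lemma gives

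$$
\widehat{\mathfrak R}_S(\mathcal H)\le\epsilon\sqrt{\frac{2\log|\mathcal F|}m}\le\frac{2\tau\,\underline\Gamma_d(K)}{\sqrt m}. \tag{17}
$$

Define one loss for each $f\in\mathcal F$ by

$$
\ell_f(w_a)=1+\tfrac12f(w_a),\qquad\ell_f(v_a+\epsilon oe_1)=1-\epsilon\,\mathbf 1\{o\ne\omega_f(a)\}\quad(o\in\{0,1\}).
$$

This function is $1$-Lipschitz. Indeed, the two copies of one key point are at distance $\epsilon$, copies of different key points are at distance at least $\eta-\epsilon\ge\epsilon$, and the two groups are at distance at least $2$. Extend it to $\mathbb R^d$ and clip it to $[0,2]$. Repeat losses if necessary so that there are exactly $p$ of them.

By construction, $\mathcal L_\Lambda(h_f)=1$ for every $f$. Let $\mu_m$ be the empirical distribution of the inputs, and let $E_{ff'}$ be the set of key points at which $\omega_f$ and $\omega_{f'}$ differ. Then

$$
\widehat{\mathcal L}_{f'}(h_f)=1+\tfrac12\mu_m(f')-\epsilon\,\mu_m(E_{ff'}),\qquad\mu(E_{ff'})\ge\tfrac18\ \text{ for }f\ne f'. \tag{18}
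$$

**The deviation.** Let $Z=\max_{f\in\mathcal F}\mu_m(f)$ and $S_a=\sum_{i:x_i=w_a}\sigma_i$. The class $\mathcal F$ is symmetric and its members have $\mu$-mean zero, so the lower symmetrization inequality gives

$$
2m\,\mathbb EZ\ge\mathbb E\max_f\sum_aS_af(w_a)\ge\mathbb E|S_1|\cdot\mathbb E_s\max_f\sum_as_af(w_a).
$$

The second step is Jensen's inequality, since $(S_a)$ has the law of $(s_a|S_a|)$ with $s$ independent of $(S_a)$.

With $\nu=m/(2K)\ge1$, we have $\mathbb ES_1^2=\nu$ and $\mathbb ES_1^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|S_1|\ge\sqrt\nu/2$, so (16) yields $\mathbb EZ\ge c_0\underline\Gamma_d(K)/(12\sqrt m)$. Changing one sample point changes $Z$ by at most $2/m$, so $\operatorname{Var}Z\le1/m$. By Chebyshev's inequality, for large $K$,

$$
Z\ge\frac{c_0\,\underline\Gamma_d(K)}{16\sqrt m}\qquad\text{with probability at least }8/9. \tag{19}
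$$

Next, $\zeta=\|\mu_m-\mu\|_1$ has expectation at most $\sqrt{17K/m}$. Suppose that

$$
4\sqrt{17K/m}\le\min\Big\{\frac1{16},\ \frac{\tau\eta}{32b}\Big\}. \tag{20}
$$

By Markov's inequality, with probability at least $3/4$ we have both $\zeta\le1/16$ and $Z\le2b\zeta\le\epsilon/16$. On this event, choose $f\in\mathcal F$ with $\mu_m(f)=-Z$. By (18), $\widehat{\mathcal L}_f(h_f)=1-Z/2$, while every $f'\ne f$ satisfies

$$
\widehat{\mathcal L}_{f'}(h_f)\le1+Z/2-\epsilon/16\le1-Z/2 .
$$

Hence $\mathcal L_\Lambda(h_f)-\widehat{\mathcal L}_\Lambda(h_f)=Z/2$. Take $\tau=c_0/(128A)$. By (17) and (19), with probability at least $1-\frac14-\frac19>\frac12$,

$$
\mathcal L_\Lambda(h_f)-\widehat{\mathcal L}_\Lambda(h_f)-A\,\widehat{\mathfrak R}_S(\mathcal H)\ge\frac{c_0\,\underline\Gamma_d(K)}{64\sqrt m}.
$$

**Choice of $K$.** For $d\ge3$ we have $\eta/b\ge1/2$, and we take $K=\lfloor c_1N\rfloor$. For $d=2$ we have $\eta/b=1/(4\sqrt K)$, and we take $K=\lfloor c_1\sqrt N\rfloor$. Since $N\le m$, condition (20) holds in both cases for a small enough $c_1\in(0,1/2]$ depending only on $A$. Once $N_0$ is large enough in terms of $A$, the integer $K$ is as large as required above, $|\mathcal F|\le2^{K+1}\le e^{N-1}\le p$, and $\underline\Gamma_d(K)\ge c_2\underline\Gamma_d(N)$ for some $c_2>0$ depending only on $A$. □
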